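\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calP}{{\cal P}}
\newcommand{\convd}{\stackrel{\rm d}{\to}}
\newcommand{\finish}{\hfill$\Box$\par\medskip}

\title{Empirical processes of long-range dependent sequences fitted to a general parametric family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit of the empirical process with estimated parameters for functions of a long-range dependent linear sequence. We treat smooth families of any dimension, general $M$-estimators, and every value of the memory exponent. The rate is governed by an integer, the contact rank, which depends on the curvature of the family as well as on its tangent space. No estimator gives a faster rate. For linear observations and generic parameters, the non-central limit is a fixed function times a universal polynomial in Hermite random variables. For a location parameter, the results extend Kulik's theorem to the boundary exponent and to $M$-estimators under four moments.
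\end{abstract}

\noindent{\bf Short title:} Composite goodness of fit under LRD

\section{Introduction and statement of results}

Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d.\ with mean zero and variance one, and put
$$
X_i=\sum_{j=0}^\infty c_j\epsilon_{i-j},\qquad c_j\sim j^{-\beta}L_0(j),
$$
where $1/2<\beta<1$ and $L_0>0$ is slowly varying. Relabelling the innovations if necessary, we take $c_0\ne0$. With $D=2\beta-1$, the covariances satisfy $\rho_h=\E X_0X_h\sim C_\beta h^{-D}L_0^2(h)$, so the sequence is long-range dependent (LRD). Throughout, $p\ge1$ is the largest integer such that $\sum_h|\rho_h|^p=\infty$. Thus $pD\le1\le(p+1)D$.

Denote by $F$ and $f$ the distribution function and the density of $X_1$. We observe $Y_i=G(X_i)$, $1\le i\le n$, where $G$ is a Borel function and $Y_1$ has a continuous distribution $H$. Let $H_n$ be the empirical distribution of the sample. Its fluctuations are described by
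$$
U_{i,r}=\sum_{0\le j_1<\dots<j_r}\prod_{l=1}^rc_{j_l}\epsilon_{i-j_l},\qquad
\xi_{n,r}=\frac1n\sum_{i=1}^nU_{i,r},
$$
with $U_{i,0}=1$. Put $a_n=n^{-D/2}L_0(n)$. For $rD<1$ one has (see \cite{Surgailis,HoHsing})
\begin{equation}\label{eq-Z}
a_n^{-r}\xi_{n,r}\convd Z_r=\int_{s_1<\dots<s_r}K_r(s)\,dB(s_1)\cdots dB(s_r),
\end{equation}
where $K_r(s)=\int_0^1\prod_{l\le r}(t-s_l)_+^{-\beta}dt$ and $B$ is a two-sided Brownian motion. The $Z_r$ are the Hermite random variables. We do not scale them to unit variance.

When $G(x)=x$, the Kolmogorov--Smirnov statistic $a_n^{-1}\sup|H_n-H|$ converges in law to $|Z_1|\sup f$, by \cite{HoHsing}. To test that $H$ belongs to a family $\{H_\theta:\theta\in\Theta\}$, $\Theta\subset\R^d$, one needs instead the behaviour of
$$
H_n-H_{\hat\theta_n},
$$
where $\hat\theta_n$ is an estimator. For independent data the answer is classical \cite{Durbin,BCCR}. The rate remains $n^{-1/2}$, the limit is a projection of the Brownian bridge, and only the first derivative of $\theta\mapsto H_\theta$ matters.

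Under LRD, estimation can change the rate. Kulik \cite{Kulik} considered $G(x)=\mu+\sigma x$, with $\mu$ estimated by the sample mean or by an $M$-estimator. He obtained the rate $a_n^2$ for $\beta<3/4$ and the rate $n^{-1/2}$ for $\beta>3/4$. For $M$-estimators he used the expansion in \cite{KS97} and assumed $4\vee2\lfloor1/D\rfloor$ moments. Koul and Surgailis \cite{KS10} showed that the first-order limit also vanishes in location-scale models and in regression with an intercept, and gave second-order tests for location. Estimators of the mean which avoid this degeneracy appear in \cite{KMS}. Lorek and Kulik \cite{LorekKulik} obtained the second-order limit $Z_2-Z_1^2/2$ for regression residuals, also with one further parameter estimated by a sample moment. Earlier, Beran and Ghosh \cite{BeranGhosh} had observed that estimating the mean and the variance of Gaussian data can restore the usual rate of a test of normality. Ho \cite{Ho} gave representations for sums of functionals with an estimated parameter. We know of no result which determines the rate and the limit for a general family.

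Here we give such a result for all $\beta\in(1/2,1)$, including the boundary values (Theorems \ref{thm-small}--\ref{thm-critical}). Any number of terms in the expansion of $H_n$ may cancel. Their number cannot in general be found by linearizing the family. We prove that the resulting rate is exact, even if $\theta$ is chosen to minimize the Kolmogorov distance (Theorem \ref{thm-optimal}). We then identify the generic form of the limit, and the sharp threshold for $\beta$ below which $d$ parameters cannot restore the rate $n^{-1/2}$ (Theorem \ref{thm-rank} and Example \ref{ex-sharp}).

The proofs do not expand $\hat\theta_n$ around the true parameter. We construct an unobservable parameter $\theta_n^*$, a polynomial in the $\xi_{n,r}$, which follows $H_n$ as closely as the family allows. Around $\theta_n^*$ a linear expansion of the estimator is enough. This is why the moment condition does not depend on $\beta$.

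To allow unbounded scores, fix an integer $q\ge0$ and a Borel function $w\ge1$ with $w(G(x))\le C(1+|x|)^q$. For bounded scores take $w=1$ and $q=0$. The following is assumed throughout.
\begin{itemize}
\item[(A)] $\epsilon_1$ has a bounded density, $|\E e^{iu\epsilon_1}|=O(|u|^{-\delta})$ for some $\delta>0$, and $\E|\epsilon_1|^\gamma<\infty$ for some $\gamma\ge4$ with $\gamma>2q+1$.
\end{itemize}
The first two requirements follow from the smoothness assumed in \cite{Kulik}. For $q\le1$ the last asks for four moments, as do the expansions in \cite{HoHsing,Wu} on which \cite{Kulik} rests.

Let $\calM$ be the Banach space of signed measures on $\R$ with finite norm $\int w\,d|\nu|$. We write $\nu(g)=\int g\,d\nu$, $\nu(y)=\nu(1_{(-\infty,y]})$ and $\|\nu\|_\infty=\sup_y|\nu(y)|$. Under (A), $f$ is infinitely differentiable, and
$$
J_r(g)=(-1)^r\int g(G(x))f^{(r)}(x)\,dx
$$
defines an element of $\calM$; see (\ref{eq-smooth}) below. Call a class $\calG$ of Borel functions {\it admissible} if $|g|\le Cw$ for $g\in\calG$ and if, for some $K$, it can be covered by $O(s^{-K})$ brackets $[g_1,g_2]$ with $H(g_2-g_1)\le s$ as $s\downarrow0$.

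We shall use a reduction principle. Such principles go back to \cite{DehlingTaqqu,HoHsing}. For $G(x)=x$ and indicators of half-lines, the convergence of $W_n$ below is essentially Theorem 3 of Wu \cite{Wu}. We need function classes and joint convergence, so we include a proof by the martingale method of \cite{HoHsing,HoHsing97,Wu}.

\begin{thm}\label{thm-reduction}
If $\calG$ is admissible, then
$$
W_n:=\sqrt n\Big(H_n-H-\sum_{r=1}^p\xi_{n,r}J_r\Big)\Rightarrow W\quad\mbox{in }\ell^\infty(\calG),
$$
jointly with {\rm(\ref{eq-Z})} for all $r<1/D$. The pair $(W,B)$ is centered Gaussian, and $W$ is tight, with paths uniformly continuous in the $L^1(H)$ distance.
\end{thm}
The covariance of $W$ is given after (\ref{eq-Gamma}). Our conditions on the family and on the estimator are as follows.
\begin{itemize}
\item[(B)] $\Theta$ is open, $H=H_{\theta_0}$, and $\|H_\theta-H\|_\infty\to0$ implies $\theta\to\theta_0$. Near $\theta_0$ the map $\theta\mapsto H_\theta\in\calM$ has $p+1$ continuous derivatives. Its partial derivatives at $\theta_0$ are absolutely continuous with respect to $H$, and its first derivative $\dot H:\R^d\to\calM$ at $\theta_0$ is injective.
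\item[(C)] $\hat\theta_n\to\theta_0$ in probability and $H_n(\psi_{\hat\theta_n})=o_P(n^{-1/2})$. Here $\psi_\theta:\R\to\R^d$ are Borel functions such that, for some $\alpha>0$, all $\theta$ near $\theta_0$ and all small $s$,
$$
H_\theta(\psi_\theta)=0,\qquad|\psi_\theta|\le Cw,\qquad
\E\sup_{|\theta'-\theta|\le s}|\psi_{\theta'}(Y_1)-\psi_\theta(Y_1)|\le Cs^\alpha .
$$
The matrix $A$ defined by $Av=(\dot Hv)(\psi_{\theta_0})$ is invertible.
\end{itemize}
Condition (C) is of the type introduced by Huber \cite{Huber} and allows discontinuous scores. Let $T=\dot H(\R^d)$ be the tangent space, and put
$$
\Pi\nu=\nu-\dot HA^{-1}\nu(\psi_{\theta_0}).
$$
This is the projection familiar from the independent case. It vanishes on $T$.

We now try to follow the curve $t\mapsto H+\sum_rt^rz_rJ_r$ inside the family, one power of $t$ at a time. Put $Q_1(z)=z_1J_1$. If $Q_1,\dots,Q_{m-1}$ take all their values in $T$, write $Q_j(z)=\dot Hu_j(z)$ and define
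\begin{equation}\label{eq-Q}
Q_m(z_1,\dots,z_m)=z_mJ_m-\frac1{m!}\,\frac{d^m}{dt^m}\Big|_{t=0}H_{\theta_0+tu_1(z)+\dots+t^{m-1}u_{m-1}(z)} .
\end{equation}
The {\it contact rank} $k$ is the first $m$ for which $Q_m$ takes a value outside $T$, with $k=\infty$ if there is none. It does not depend on the estimator. When no parameter is estimated, it is the usual Hermite or Appell rank $\min\{r:J_r\ne0\}$.

Step $m$ uses $m$ derivatives of $\theta\mapsto H_\theta(y)$. Hence (B) suffices either to find $k\le p$ or to decide that $k>p$, which is all that the limit theorems require. If $k\le p$, the proofs use only $k$ continuous derivatives, and (B) is to be read in this weaker form.

Our first result covers strong dependence. In the next three theorems, convergence is in $\ell^\infty(\R)$.

\begin{thm}\label{thm-small}
Assume {\rm(B)}, {\rm(C)} and $kD<1$. Then
$$
a_n^{-k}(H_n-H_{\hat\theta_n})\Rightarrow\Pi Q_k(Z_1,\dots,Z_k).
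$$
\end{thm}

The second applies when $\sum_h|\rho_h|^k<\infty$, in particular when $kD>1$.

\begin{thm}\label{thm-big}
Assume {\rm(B)}, {\rm(C)} and $k>p$. Then
$$
\sqrt n(H_n-H_{\hat\theta_n})\Rightarrow\Pi W .
$$
\end{thm}

The only remaining case is $k=p=1/D$. When $pD=1$, put
$$
\ell_n=\sum_{|h|\le n}\rho_h^p,\qquad s_n=\Big(\frac{\ell_n}{p!\,n}\Big)^{1/2}.
$$

\begin{thm}\label{thm-critical}
Assume {\rm(B)}, {\rm(C)} and $k=p=1/D$.
\begin{itemize}
\item If $J_k\notin T$, then, with $N$ standard normal,
$$
s_n^{-1}(H_n-H_{\hat\theta_n})\Rightarrow\Pi(NJ_k).
$$
\item If $J_k\in T$, let $b_n=n^{-1/2}+a_n^k$. Along any subsequence on which $a_n^k/b_n\to\lambda\in[0,1]$,
$$
b_n^{-1}(H_n-H_{\hat\theta_n})\Rightarrow\Pi\big((1-\lambda)W+\lambda Q_k(Z_1,\dots,Z_{k-1},0)\big).
$$
\end{itemize}
\end{thm}

Each of these conclusions has the form $b_n^{-1}(H_n-H_{\hat\theta_n})\Rightarrow\Pi\Delta$, where $b_n$ and $\Delta$ do not depend on the estimator. We keep this notation. The next theorem shows that $\Pi\Delta\ne0$ almost surely, and that no estimator, regular or not, gives a faster rate.

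\begin{thm}\label{thm-optimal}
Assume {\rm(B)}. In each case of Theorems {\rm\ref{thm-small}--\ref{thm-critical}},
\begin{equation}\label{eq-min}
b_n^{-1}\inf_{\theta\in\Theta}\|H_n-H_\theta\|_\infty\convd\inf_{\nu\in T}\|\Delta-\nu\|_\infty ,
\end{equation}
and the limit is strictly positive almost surely.
\end{thm}

In most models the recursion (\ref{eq-Q}) can be solved in closed form. Define polynomials $v_r$ by the formal identity
$$
\sum_{r\ge1}v_r(z)t^r=\log\Big(1+\sum_{r\ge1}z_rt^r\Big),
$$
which, up to factorials, is the relation between cumulants and moments. Put $V_r=v_r(Z_1,\dots,Z_r)$, so that
$$
V_1=Z_1,\qquad V_2=Z_2-\tfrac12Z_1^2,\qquad V_3=Z_3-Z_1Z_2+\tfrac13Z_1^3 .
$$

\begin{thm}\label{thm-rank}
Assume {\rm(B)}.
\begin{itemize}
\item If $G$ is one-to-one, then $k$ cannot exceed $d+1$. In particular, if $\beta<(d+2)/(2d+2)$, then $\sqrt n\inf_\theta\|H_n-H_\theta\|_\infty\to\infty$ in probability.
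\item Let $G(x)=\mu+\sigma x$, $\sigma>0$. Suppose that $H_\theta(y)$ is $C^\infty$ on $\Theta\times\R$ and that, for each $\theta$, the functions $\partial H_\theta/\partial\theta_i$ span a space $T_\theta$ of dimension $d$. Then
$$
\kappa(\theta)=\min\{r\ge1:\partial^rH_\theta/\partial y^r\notin T_\theta\}
$$
is locally constant on an open dense subset of $\Theta$. If it is constant near $\theta_0$, then $k=\kappa(\theta_0)$, $J_k\notin T$, and $Q_k(z)-v_k(z)J_k\in T$ for all $z$. The limit in Theorem {\rm\ref{thm-small}} is then $V_k\,\Pi J_k$.
\end{itemize}
\end{thm}

In the first two examples $Y_i=\mu+\sigma X_i$, $w(y)=(1+|y|)^q$, and $x$ stands for $(y-\mu)/\sigma$. Details are given in Section \ref{sec-examples}.

\begin{ex}\label{ex-location}{\rm
For the location family, $k=2$. Let $\psi_\theta(y)=\psi((y-\theta)/\sigma)$, where $\psi$ is the identity or has bounded variation. Put $\lambda_r=\int\psi f^{(r)}$ and suppose that $\lambda_1\ne0$. Let $\hat\theta_n$ be a consistent minimizer of $|H_n(\psi_\theta)|$; consistency is automatic for monotone $\psi$. For $\beta<3/4$,
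$$
a_n^{-2}(H_n(y)-H_{\hat\theta_n}(y))\Rightarrow V_2\Big(f'(x)-\frac{\lambda_2}{\lambda_1}f(x)\Big).
$$
Thus Theorem 1.2 of \cite{Kulik} holds with four moments for every such $\beta$, and its two random coefficients are multiples of one variable. At $\beta=3/4$, which is excluded there, $a_n^2$ and $V_2$ are replaced by $s_n$ and $N$ if $\sum\rho_h^2=\infty$. Otherwise Theorem \ref{thm-big} applies.}
\end{ex}

\begin{ex}\label{ex-scale}{\rm
For the location-scale family, $k=2$ unless $F$ is normal, in which case $k=3$. So the transition to the rate $n^{-1/2}$ occurs at $\beta=2/3$ for the normal law and at $\beta=3/4$ for every other $F$. If the parameters are fitted by the sample mean and variance ($q=2$), the limits below these thresholds are $-V_3f''(x)$ and $V_2(f'(x)+xf(x)/\rho_0)$, respectively.}
\end{ex}

\begin{ex}\label{ex-sharp}{\rm
Let $G(x)=x$, $w=1$ and $\partial=-d/dy$. There is an innovation law for which both of the following families satisfy (B) on a small ball around $\theta_0=0$, for every $d$. The family
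$$
H_\theta=\exp(\theta_1\partial+\dots+\theta_d\partial^d)F
$$
has $k=d+1$. It has the rate $n^{-1/2}$ for all $\beta>(d+2)/(2d+2)$, so the first part of Theorem \ref{thm-rank} is sharp. For $d\ge2$, the family
$$
H_\theta=F+\theta_1J_1+\dots+\theta_dJ_d-\theta_1^2J_{d+1}
$$
has the same tangent space at $0$, but $k=2$. For $\beta<3/4$ its limit is $Z_1^2\,\Pi J_{d+1}$. Hence the tangent space does not determine the rate.}
\end{ex}

The usual goodness-of-fit statistics are covered by the following corollary.

\begin{cor}\label{cor-tests}
In each case of Theorems {\rm\ref{thm-small}--\ref{thm-critical}},
$$
b_n^{-1}\|H_n-H_{\hat\theta_n}\|_\infty\convd\|\Pi\Delta\|_\infty,\qquad
b_n^{-2}\int(H_n-H_{\hat\theta_n})^2dH_{\hat\theta_n}\convd\int(\Pi\Delta)^2dH .
$$
\end{cor}
In the generic case of Theorem \ref{thm-rank} with $kD<1$, these limits are constant multiples of $|V_k|$ and $V_k^2$, whose laws depend only on $k$ and $\beta$.

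Constants denoted by $C$ may change from line to line. Weak convergence in $\ell^\infty$, and any statement about a possibly non-measurable supremum, refer to outer expectation as in \cite{vdVW}.

\section{Proofs}

Put $\bar\rho_h=\sum_j|c_jc_{j+h}|$. Then $\bar\rho_h\sim\rho_h$ and $|\E U_{0,r}U_{h,r}|\le\bar\rho_h^{\,r}$. By Karamata's theorem, $\xi_{n,r}=O_P(a_n^r)$ for $rD<1$. If $pD=1$, then $\ell_n$ is slowly varying, $\ell_n\to\infty$ and $L_0^{2p}(n)=o(\ell_n)$. In that case
\begin{equation}\label{eq-sn}
\xi_{n,p}=O_P(s_n),\qquad n^{-1/2}+a_n^p=o(s_n).
\end{equation}
Write $|z|_*=\max_r|z_r|^{1/r}$ and $\xi_n=(\xi_{n,1},\dots,\xi_{n,p})$. We always have
\begin{equation}\label{eq-next}
|\xi_n|_*^{p+1}=o_P(n^{-1/2}).
\end{equation}
If $(p+1)D>1$, this follows by comparing indices of regular variation. If $(p+1)D=1$, the definition of $p$ gives $\sum_hL_0^{2p+2}(h)/h<\infty$. Then $L_0(n)\to0$, and so $a_n^{p+1}=o(n^{-1/2})$.

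Every derivative of $f$ vanishes almost everywhere on $\{f=0\}$, so $J_r\ll H$. If $\nu\in\calM$ and $\nu\ll H$, then $g\mapsto\nu(g)$ is uniformly $L^1(H)$-continuous on $\{|g|\le Cw\}$, by dominated convergence. The degree of a polynomial in $z$ will always be computed with weight $r$ for $z_r$.

\begin{lem}\label{lem-taylor}
Assume {\rm(B)} and let $m\le\min(k,p+1)$. Then $Q_m$ is a homogeneous polynomial of degree $m$ whose coefficients are absolutely continuous with respect to $H$. With $\vartheta_m(z)=\theta_0+\sum_{j<m}u_j(z)$, we have in $\calM$, as $z\to0$,
$$
H+\sum_{r=1}^mz_rJ_r-H_{\vartheta_m(z)}=Q_m(z)+o(|z|_*^m).
$$
\end{lem}
{\it Proof.} By induction, $u_j$ is a homogeneous polynomial of degree $j$ for $j<m$. Insert $\vartheta_m(z)$ in the Taylor polynomial of order $m$ of $H_\theta$ at $\theta_0$. The remainder is $o(|z|_*^m)$, and so are the terms of degree above $m$. By (\ref{eq-Q}), the part of degree $m$ is $z_mJ_m-Q_m(z)$; this also proves the first assertion. For $1\le j<m$, the part of degree $j$ consists of $\dot Hu_j(z)=Q_j(z)$ and of terms involving only $u_1,\dots,u_{j-1}$. The latter add up to $z_jJ_j-Q_j(z)$, so this part equals $z_jJ_j$.\finish

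Outside Section \ref{sec-reduction}, $\calG$ consists of the indicators $1_{(-\infty,y]}$ and, if (C) is assumed, of the coordinates of $\psi_\theta$ for $\theta$ in a small ball around $\theta_0$. This class is admissible, by the continuity of $H$ and by (C).

\begin{lem}\label{lem-transfer}
Assume {\rm(B)}. Let $b_n\to0$ with $n^{-1/2}=O(b_n)$, and let $\theta_n^*\to\theta_0$ in probability. Suppose that
$$
\Delta_n:=b_n^{-1}(H_n-H_{\theta_n^*})\Rightarrow\Delta\quad\mbox{in }\ell^\infty(\calG),
$$
where $\Delta$ is tight and has uniformly $L^1(H)$-continuous paths. Then {\rm(\ref{eq-min})} holds. Under {\rm(C)}, also $b_n^{-1}(H_n-H_{\hat\theta_n})\Rightarrow\Pi\Delta$.
\end{lem}
{\it Proof.} Continuous differentiability gives, in $\calM$,
\begin{equation}\label{eq-strict}
H_\theta-H_{\theta'}=\dot H(\theta-\theta')+o(|\theta-\theta'|),\qquad\theta,\theta'\to\theta_0 .
\end{equation}
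Assume (C) and put $t_n=(\hat\theta_n-\theta_n^*)/b_n$. Then, in $\ell^\infty(\calG)$,
\begin{equation}\label{eq-linear}
b_n^{-1}(H_n-H_{\hat\theta_n})=\Delta_n-\dot Ht_n+o_P(|t_n|).
\end{equation}
Evaluate this at $\psi_{\hat\theta_n}$. The left side is $o_P(1)$ by (C). Since $\psi_\theta\to\psi_{\theta_0}$ in $L^1(H)$ and $\Delta_n$ is asymptotically equicontinuous, we get
$$
(A+o_P(1))t_n=\Delta_n(\psi_{\theta_0})+o_P(1).
$$
Hence $t_n=A^{-1}\Delta_n(\psi_{\theta_0})+o_P(1)$, and the right side of (\ref{eq-linear}) is $\Pi\Delta_n+o_P(1)$.

In (\ref{eq-min}) we may restrict attention to $\theta$ with $\|H_n-H_\theta\|_\infty\le b_n\|\Delta_n\|_\infty$. They satisfy $\|H_\theta-H_{\theta_n^*}\|_\infty\le2b_n\|\Delta_n\|_\infty$, so by (B) they tend to $\theta_0$ uniformly, in probability. By (\ref{eq-strict}) and the injectivity of $\dot H$, they lie within $O_P(b_n)$ of $\theta_n^*$. Likewise, the minimizers of $\|\Delta_n-\dot Ht\|_\infty$ over $t\in\R^d$ are $O_P(1)$. Finally, uniformly for bounded $t$,
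$$
b_n^{-1}(H_n-H_{\theta_n^*+b_nt})=\Delta_n-\dot Ht+o_P(1).
$$
So the left side of (\ref{eq-min}) equals $\inf_t\|\Delta_n-\dot Ht\|_\infty+o_P(1)$, and the continuous mapping theorem applies.\finish

The points $\theta_n^*$ chosen below lie in $\Theta$ with probability tending to one. Their definition on the complementary event is immaterial.

\subsection{Proof of Theorem \ref{thm-reduction}}\label{sec-reduction}

Let $\calF_i=\sigma(\epsilon_j:j\le i)$ and $\calP_i=\E(\cdot|\calF_i)-\E(\cdot|\calF_{i-1})$. Let $\calH=L^2((1+|x|)^\gamma dx)$, with norm $\|\cdot\|$. For a random element of $\calH$ put $\|\zeta\|_2=(\E\|\zeta\|^2)^{1/2}$. The shift $\tau_uh=h(\cdot-u)$ satisfies $\|\tau_uh\|\le(1+|u|)^{\gamma/2}\|h\|$. Taylor's formula for $|u|\le1$ and the triangle inequality for $|u|>1$ give
\begin{equation}\label{eq-shift}
\|\tau_uh-h+uh'\|\le C(u^2+|u|^{\gamma/2})(\|h\|+\|h'\|+\|h''\|).
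\end{equation}

{\it Step 1: smoothness.} Let $f_j$ be the density of $\sum_{l<j}c_l\epsilon_{-l}$, $1\le j\le\infty$. Then $f_1$ is bounded and belongs to $\calH$. For every $R$ there is $j_0$ such that
\begin{equation}\label{eq-smooth}
\sup_{j_0\le j\le\infty}\int f_j^{(r)}(x)^2(1+|x|)^{2\lfloor\gamma\rfloor}dx<\infty,\qquad0\le r\le R .
\end{equation}
Indeed, by Rosenthal's inequality all subsums of $X_0$ have uniformly bounded moments of order $\gamma$. Write the Fourier transform of $f_j$ as the product of the characteristic functions of $c_l\epsilon_{-l}$, $l<j_0$, and that of the remaining sum. Each factor has $\lfloor\gamma\rfloor$ uniformly bounded derivatives. In a derivative of the product of order at most $\lfloor\gamma\rfloor$, each term has at most $\lfloor\gamma\rfloor$ differentiated factors. By (A), the other factors make the term $O((1+|u|)^{-R-2})$ if $j_0$ is large. Plancherel's identity yields (\ref{eq-smooth}). We fix $j_0$ for $R=p+4$.

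{\it Step 2: projections.} Put $X^{(j)}=\E(X_0|\calF_{-j})$ and $U_r^{(j)}=\E(U_{0,r}|\calF_{-j})$. For $j\ge j_0$, $m\ge-1$, $s\ge0$ and $m+s\le p+1$, define
$$
R_j^{m,s}=\tau_{X^{(j)}}f_j^{(s)}-\sum_{r=0}^m(-1)^rU_r^{(j)}f^{(s+r)} .
$$
We have $\|R_j^{-1,s}\|_2\le C$. For $m\ge0$, $R_j^{m,s}$ is a centered reverse martingale in $j$, so it tends to zero in mean square. With $e_j=c_j\epsilon_{-j}$ we have $U_r^{(j)}=U_r^{(j+1)}+e_jU_{r-1}^{(j+1)}$ for $r\ge1$. Therefore
$$
R_j^{m,s}-R_{j+1}^{m,s}=\tau_{X^{(j+1)}}\big[\tau_{e_j}f_j^{(s)}-f_{j+1}^{(s)}+e_jf_{j+1}^{(s+1)}\big]-e_jR_{j+1}^{m-1,s+1}.
$$
Since $\gamma\ge4$, (\ref{eq-shift}) gives $\|\tau_{e_j}f_j^{(s)}-f_j^{(s)}+e_jf_j^{(s+1)}\|_2\le Cc_j^2$. Taking the expectation of this function gives $\|f_{j+1}^{(s)}-f_j^{(s)}\|\le Cc_j^2$, and the same holds for $s+1$. Hence the bracket has norm $O(c_j^2)$. As $e_j$ is independent of $\calF_{-j-1}$,
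\begin{equation}\label{eq-recursion}
\|R_j^{m,s}-R_{j+1}^{m,s}\|_2\le Cc_j^2+|c_j|\,\|R_{j+1}^{m-1,s+1}\|_2 .
\end{equation}
Let $\Sigma_r(j)=\sum_{l\ge j}|c_l|^r$. Orthogonality of the increments and induction on $m$ show that $\|R_j^{m,s}\|_2^2\le C(\Sigma_4(j)+\Sigma_2(j)^{m+1})$.

Let $\varphi_i=\tau_{X_i-c_0\epsilon_i}f_1$ be the conditional density of $X_i$ given $\calF_{i-1}$, and put
$$
\zeta_i^m=\varphi_i-\sum_{r=0}^m(-1)^rU_{i,r}f^{(r)} .
$$
Then $\E(\zeta_0^m|\calF_{-j})=R_j^{m,0}$ for $j\ge j_0$. By (\ref{eq-recursion}),
\begin{equation}\label{eq-proj}
\|\calP_{-j}\zeta_0^m\|_2\le C\big(c_j^2+|c_j|\Sigma_4(j)^{1/2}+|c_j|\Sigma_2(j)^{m/2}\big).
\end{equation}
The three terms vary regularly with indices $-2\beta$, $1/2-3\beta$ and $-1/2-(m+1)D/2$. They are summable if $(m+1)D>1$.

{\it Step 3: martingale approximation.} For an $\calF_0$-measurable $\zeta_0$ with $\|\zeta_0\|_2<\infty$, let $\zeta_i$ be its shifts and put $[\zeta]=\limsup_nn^{-1/2}\|\sum_{i=1}^n\zeta_i\|_2$. Call $\zeta$ approximable if $[\zeta-\chi]=0$ for some $\chi$ with $\chi_0=\calP_0\chi_0$. For such $\chi$ we have $[\chi]=\|\chi_0\|_2$. By completeness, the approximable sequences form a linear space which is closed under $[\cdot]$.

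A centered $\zeta$ with $\sum_j\|\calP_{-j}\zeta_0\|_2<\infty$ is approximable, with $\chi_i=\sum_{j\ge0}\calP_i\zeta_{i+j}$ (this is Hannan's criterion \cite{Hannan}). Indeed,
$$
\Big\|\sum_{i=1}^n(\calP_{i-j}\zeta_i-\calP_i\zeta_{i+j})\Big\|_2\le2\sqrt{j\wedge n}\,\|\calP_{-j}\zeta_0\|_2 ,
$$
and one can sum over $j$ and use dominated convergence.

If $(p+1)D>1$, then $\zeta^p$ is approximable by (\ref{eq-proj}). If $(p+1)D=1$, then $\zeta^{p+1}$ is approximable, and it remains to treat $U_{i,p+1}f^{(p+1)}$. Restricting the indices in $U_{i,p+1}$ to $j_{p+1}\le M$ gives an approximable sequence. The covariances of the omitted part tend to zero as $M\to\infty$. They are dominated by $\bar\rho_h^{\,p+1}$, which is summable. Hence $\zeta^p$ is approximable in this case too. Let $\chi_i$ be the corresponding martingale differences.

{\it Step 4: finite-dimensional distributions.} Write $\tilde g=g\circ G$ and
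$$
M_n(g)=n^{-1/2}\sum_{i=1}^n\Big(g(Y_i)-\int\tilde g\varphi_i\Big),\qquad S_n=n^{-1/2}\sum_{i=1}^n\zeta_i^p .
$$
Then $W_n(g)=M_n(g)+\int\tilde gS_n$. Since $\gamma>2q+1$, the functionals $h\mapsto\int\tilde gh$ with $|g|\le Cw$ are uniformly bounded on $\calH$. So $W_n(g)=n^{-1/2}\sum_{i=1}^n\Gamma_i(g)+o_P(1)$, where
\begin{equation}\label{eq-Gamma}
\Gamma_i(g)=g(Y_i)+\int\tilde g(x)(\chi_i(x)-\varphi_i(x))\,dx .
\end{equation}
The vectors $(\epsilon_i,\Gamma_i(g_1),\dots,\Gamma_i(g_m))$ are stationary, ergodic, square-integrable martingale differences. By the invariance principle for such sequences \cite[Theorem 18.3]{Billingsley}, the $W_n(g_l)$ and any finitely many sums $n^{-1/2}\sum_{i/n\in I}\epsilon_i$ over bounded intervals $I$ have a joint Gaussian limit. It consists of the $W(g_l)$ and of increments of $B$, and $\E W(g)W(g')=\E\Gamma_0(g)\Gamma_0(g')$.

To adjoin (\ref{eq-Z}) we use the argument of \cite{Surgailis}. Put $c_j=0$ for $j<0$ and
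$$
K_{n,r}(s)=\frac1n\sum_{i=1}^n\prod_{l=1}^r\frac{n^\beta c_{i-\lceil ns_l\rceil}}{L_0(n)} .
$$
Then $a_n^{-r}\xi_{n,r}=n^{-r/2}\sum_{i_1<\dots<i_r}K_{n,r}(i_1/n,\dots,i_r/n)\epsilon_{i_1}\cdots\epsilon_{i_r}$. By Potter's bounds, $K_{n,r}(s)\to K_r(s)$ whenever the $s_l$ are distinct. For $rD<1$,
$$
\int K_{n,r}^2=\frac1{n^2}\sum_{i,i'=1}^n\Big(\frac{\rho_{i-i'}}{a_n^2}\Big)^r\to C_\beta^r\int_0^1\!\!\int_0^1|t-t'|^{-rD}dt\,dt'=\int K_r^2 .
$$
Hence $K_{n,r}\to K_r$ in $L^2(\R^r)$. On $\{s_1<\dots<s_r\}$, approximate $K_r$ in $L^2$ by a linear combination of indicators of boxes $I_1\times\dots\times I_r$ with $I_1<\dots<I_r$. This approximates $a_n^{-r}\xi_{n,r}$ in mean square, for all large $n$, by a fixed polynomial in the sums over intervals. It approximates $Z_r$ by the same polynomial in the increments of $B$. Joint convergence follows.

{\it Step 5: equicontinuity.} By \cite[Theorems 1.5.4 and 1.5.7]{vdVW}, it remains to prove asymptotic equicontinuity in $L^1(H)$. As $\E\varphi_i=f$, the function $S_n$ vanishes almost everywhere on $\{f=0\}$, almost surely. Therefore
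$$
\Big|\int\tilde gS_n\Big|^2\le\|S_n\|^2\int_{\{f>0\}}\tilde g(x)^2(1+|x|)^{-\gamma}dx .
$$
Here $\|S_n\|=O_P(1)$, and the last integral tends to zero as $H(|g|)\to0$ with $|g|\le Cw$. This settles the second term of $W_n$.

For $M_n$, let $\bar\varphi_n=n^{-1}\sum_{i=1}^n\varphi_i$. Suppose that $|g|\le Cw$ and $H(|g|)\le s\le1$. Split the next integral at $|x|=t\ge1$ and use the Cauchy--Schwarz inequality on $|x|\le t$:
$$
\int(|\tilde g|+\tilde g^2)\bar\varphi_n\le\frac Ct\int(1+|x|)^\gamma\bar\varphi_n+Ct^{1+3q/2}s^{1/2}\Big(\int_{\{f>0\}}\frac{\bar\varphi_n^2}{(1+|x|)^2f}\Big)^{1/2}.
$$
Both integrals on the right have bounded expectations, because $\bar\varphi_n\le C$ and $\E\bar\varphi_n=f$. Taking $t=s^{-\eta}$ with $\eta=1/(3q+4)$, we obtain
\begin{equation}\label{eq-variation}
\int(|\tilde g|+\tilde g^2)\bar\varphi_n\le\Lambda_ns^\eta ,
\end{equation}
where $\Lambda_n=O_P(1)$ does not depend on $g$ or $s$.

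Define $M_n'$ like $M_n$, with $\tilde g(x)$ replaced by $\tilde g(x)1_{\{|x|\le n^{1/\gamma}\}}$. Put $\eta'=1/2-q/\gamma>0$. Then $\E\sup_g|M_n(g)-M_n'(g)|\le Cn^{-\eta'}$, and the summands of $M_n'$ are bounded by $Cn^{-\eta'}$.

For each $l$, cover $\calG$ by at most $C2^{Kl}$ brackets of size $2^{-l}$ with endpoints bounded by $Cw$. Let $\pi_lg$ be the lower endpoint of a bracket containing $g$. Let ${\cal D}_l$ be the set of those differences of two endpoints of levels $l-1$ or $l$ whose $L^1(H)$ norm is at most $3\cdot2^{-l}$. It has at most $C2^{2Kl}$ elements.

Freedman's inequality \cite{Freedman} states that a martingale $M$ with increments bounded by $b$ and predictable variation $\langle M\rangle$ satisfies
$$
P(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2bx)\}.
$$
Fix $\Lambda$ and put $x_l=C_\Lambda l(2^{-\eta l/2}+n^{-\eta'})$ with $C_\Lambda$ large. By (\ref{eq-variation}) and a union bound, outside an event of probability at most $P(\Lambda_n>\Lambda)+C2^{-l_0}$ we have $\Lambda_n\le\Lambda$ and
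$$
|M_n'(h)|\le x_l\quad\mbox{for all }h\in{\cal D}_l,\ l\ge l_0 .
$$
Let $L=\lceil\eta^{-1}\log_2n\rceil$, and let $h$ be the width of the bracket of level $L$ chosen for $g$. Since $0\le g-\pi_Lg\le h$, (\ref{eq-variation}) gives
$$
|M_n'(g-\pi_Lg)|\le|M_n'(h)|+\sqrt n\int\tilde h\bar\varphi_n\le x_L+\Lambda n^{-1/2}.
$$
Also $\pi_lg-\pi_{l-1}g\in{\cal D}_l$, and $\pi_{l_0}g-\pi_{l_0}g'\in{\cal D}_{l_0}$ whenever $H(|g-g'|)\le2^{-l_0}$. For all such $g,g'$, outside the exceptional event,
$$
|M_n'(g-g')|\le4C_\Lambda\Big(\sum_{l\ge l_0}l2^{-\eta l/2}+L^2n^{-\eta'}\Big)+2\Lambda n^{-1/2}.
$$
Let $n\to\infty$, then $l_0\to\infty$, and then $\Lambda\to\infty$.\finish

\subsection{Proof of Theorem \ref{thm-small}}

Here $k\le p$, $n^{-1/2}=o(a_n^k)$, and $\xi_{n,r}=o_P(a_n^k)$ for $k<r\le p$. Take $\theta_n^*=\vartheta_k(\xi_n)$. Theorem \ref{thm-reduction}, Lemma \ref{lem-taylor} and the homogeneity of $Q_k$ give, in $\ell^\infty(\calG)$,
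$$
a_n^{-k}(H_n-H_{\theta_n^*})=Q_k(a_n^{-1}\xi_{n,1},\dots,a_n^{-k}\xi_{n,k})+o_P(1)\Rightarrow Q_k(Z_1,\dots,Z_k).
$$
The limit lies in a finite-dimensional space of measures that are absolutely continuous with respect to $H$. So Lemma \ref{lem-transfer} applies.\finish

\subsection{Proof of Theorem \ref{thm-big}}

Apply Lemma \ref{lem-taylor} with $m=p+1$ and $z=(\xi_n,0)$, and take $\theta_n^*=\vartheta_{p+1}(\xi_n)$. By (\ref{eq-next}),
$$
\sqrt n(H_n-H_{\theta_n^*})=W_n+O_P(\sqrt n\,|\xi_n|_*^{p+1})=W_n+o_P(1).
$$
Theorem \ref{thm-reduction} and Lemma \ref{lem-transfer} complete the proof.\finish

\subsection{Proof of Theorem \ref{thm-critical}}

Note that $k=p\ge2$. We first show that
\begin{equation}\label{eq-clt}
\xi_{n,p}/s_n\convd N .
\end{equation}
Suppose first that the innovations are normal. Let ${\rm He}_p$ be the monic Hermite polynomial of degree $p$. In the Wick expansion of $\rho_0^{p/2}{\rm He}_p(X_i/\sqrt{\rho_0})$, the terms with distinct indices add up to $p!\,U_{i,p}$. The other terms form a sequence with covariances bounded by $C\bar\rho_h^{\,p-2}\sum_jc_j^2c_{j+h}^2$, which is summable in $h$. Their sum over $i\le n$ thus has variance $O(n)$, while the full sum has variance asymptotic to $p!\,n\ell_n$. Hence $\E\xi_{n,p}^2\sim s_n^2$. By \cite[Theorem $1'$]{BreuerMajor}, the standardized sums of ${\rm He}_p$ of a standard stationary Gaussian sequence are asymptotically normal when the covariances vary regularly with index $-1/p$ and their $p$th powers are not summable. This gives (\ref{eq-clt}) for normal innovations.

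For general innovations we use \cite[Theorem 1.2]{NPR}. It states that if multilinear homogeneous forms of a fixed degree at least two, in finitely many independent standard normal variables and with bounded variances, converge in law to $N$, then so do the same forms in any independent standardized variables with bounded third absolute moments. The form $\xi_{n,p}/s_n$ can be restricted to finitely many innovations with a mean square error that tends to zero and does not depend on their law. This proves (\ref{eq-clt}).

By (\ref{eq-Q}), $Q_k(z)=z_kJ_k+Q^\circ(z)$, where $Q^\circ(z)=Q_k(z_1,\dots,z_{k-1},0)$. We have $Q^\circ(\xi_n)=O_P(a_n^k)$. Take $\theta_n^*=\vartheta_k(\xi_n)$. Theorem \ref{thm-reduction}, Lemma \ref{lem-taylor} and (\ref{eq-sn}) give
$$
H_n-H_{\theta_n^*}=\xi_{n,k}J_k+o_P(s_n).
$$
The first assertion follows from (\ref{eq-clt}) and Lemma \ref{lem-transfer}.

If $J_k=\dot Hv$, take instead $\theta_n^*=\vartheta_k(\xi_n)+\xi_{n,k}v$. The family is twice continuously differentiable, so
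$$
H_{\theta_n^*}-H_{\vartheta_k(\xi_n)}=\xi_{n,k}J_k+O_P(s_n(a_n+s_n))=\xi_{n,k}J_k+o_P(n^{-1/2}).
$$
Since $\vartheta_k$ does not involve $z_k$, we can apply Lemma \ref{lem-taylor} at $z=(\xi_{n,1},\dots,\xi_{n,k-1},0)$. This gives
$$
H_n-H_{\theta_n^*}=n^{-1/2}W_n+Q^\circ(\xi_n)+o_P(n^{-1/2}+a_n^k).
$$
The joint convergence in Theorem \ref{thm-reduction} and Lemma \ref{lem-transfer} give the second assertion.\finish

\subsection{Proof of Theorem \ref{thm-optimal}}

The hypotheses of Lemma \ref{lem-transfer} were verified above without using the estimator. So (\ref{eq-min}) holds. As $T$ is closed, it remains to show that the function $y\mapsto\Delta(y)$ lies outside $T$ almost surely. We need two facts.

\medskip
(a) {\it If $mD<1$ and $P\ne0$ is a real homogeneous polynomial of degree $k\ge1$ in $z_1,\dots,z_m$, then $P(Z_1,\dots,Z_m)\ne0$ almost surely.}

For $g\in L^m[0,1]$ put $z(g)=(\int_0^1g^r/r!)_{r\le m}$. Let $g$ take the values $x_1,\dots,x_m$ on $m$ intervals of equal length. The Jacobian of $x\mapsto z(g)$ is a nonzero multiple of the Vandermonde determinant. Its range therefore contains an open set, and $P(z(g))\ne0$ for some $g$.

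For a polynomial $h$ on $[0,1]$, extended by zero, put $g_h(t)=\int_0^t(t-s)^{-\beta}h(s)\,ds$. The choice $h(s)=s^j$ gives a positive multiple of $t^{j+1-\beta}$. By the Weierstrass theorem, the functions $g_h$ are dense in $L^m[0,1]$. Hence $P(z(g_h))\ne0$ for some $h$. By homogeneity we may assume that $\int h^2=1$.

Let $N_h=\int h\,dB$. Decompose $L^2(\R)$ into the span of $h$ and its orthogonal complement. This expresses $Z_r$ as a polynomial of degree at most $r$ in $N_h$, with coefficients that are jointly independent of $N_h$. The coefficient of $N_h^r$ is
$$
\frac1{r!}\int K_r\,h^{\otimes r}=\frac1{r!}\int_0^1g_h^r .
$$
Given these coefficients, $P(Z_1,\dots,Z_m)$ is a polynomial in $N_h$ whose coefficient of $N_h^k$ is $P(z(g_h))\ne0$. It has finitely many zeros, and (a) follows.

\medskip
(b) {\it If $T'$ is a finite-dimensional space of functions on $\R$, then $y\mapsto W(y)$ lies outside $T'$ almost surely.}

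The function $\omega(x)=(\E(\chi_0(x)-\varphi_0(x))^2)^{1/2}$ belongs to $\calH$, so it is integrable. Divide $\R$ into $m$ intervals of $H$-measure $1/m$, open on the left. At least half of them satisfy $\int_{G^{-1}(I)}\omega\le(2/m)\int\omega$. For large $m$, choose $1+\dim T'$ bounded intervals $I_j$ among these. There is a unit vector $(x_j)$ such that $\sum_jx_j\nu(I_j)=0$ for all $\nu\in T'$, where $\nu(I)$ is the increment over $I$.

The variable $\sum_jx_jW(I_j)$ is centered normal with variance $\E\Gamma_0(g)^2$, where $g=\sum_jx_j1_{I_j}$. By (\ref{eq-Gamma}) and Minkowski's inequality,
$$
(\E\Gamma_0(g)^2)^{1/2}\ge(\E g(Y_0)^2)^{1/2}-\int|\tilde g|\,\omega\ge m^{-1/2}-C/m .
$$
This is positive for large $m$, which proves (b).

\medskip
In the setting of Theorem \ref{thm-small}, choose a linear functional which vanishes on $T$ but not on all values of $Q_k$. Apply (a) to its composition with $Q_k$. For Theorem \ref{thm-big}, use (b) with $T'=T$. The first case of Theorem \ref{thm-critical} is immediate. In the second case $Q^\circ$ takes a value outside $T$, because $Q_k$ does and $J_k\in T$. If $\lambda=1$, use (a) with $m=k-1$. If $\lambda<1$, use (b) with $T'$ spanned by $T$ and the coefficients of $Q^\circ$.\finish

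\subsection{Proof of Theorem \ref{thm-rank}}

A smooth probability density and its derivatives are linearly independent. Indeed, a linear relation would make the product of a nonzero polynomial and the characteristic function vanish identically. If $G$ is one-to-one, it follows that the $J_r$ are linearly independent. Since $Q_r(0,\dots,0,1)=J_r$, the inequality $k>d+1$ would put $J_1,\dots,J_{d+1}$ in the $d$-dimensional space $T$, which is impossible. If $\beta<(d+2)/(2d+2)$, then $(d+1)D<1$. Hence $kD<1$ and $\sqrt n\,a_n^k\to\infty$, and Theorem \ref{thm-optimal} gives the first part.

For the second part, the same independence gives $\kappa(\theta)\le d+1$. Linear independence of finitely many functions can be checked at finitely many points. So the sets $\{\kappa\le r\}$ are open. In any nonempty open set, the points at which $\kappa$ attains its minimum therefore form a nonempty open subset. This proves that $\kappa$ is locally constant on an open dense set.

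Suppose that $\kappa\equiv m$ near $\theta_0$. Put $\partial=-\sigma\,d/dy$, so that $\partial^rH=J_r$ and $J_m\notin T$. For $r<m$ there are vector fields $e_r$ near $\theta_0$ such that
$$
e_r(\theta)\cdot\nabla_\theta H_\theta(y)=\partial^rH_\theta(y),\qquad y\in\R .
$$
They are smooth, by Cramer's rule applied at $d$ suitable points $y$. For small $b\in\R^{m-1}$, let $\theta[b]$ be the point reached from $\theta_0$ at time one by the flow of $\sum_rb_re_r$. Differentiation in $\theta$ commutes with $\partial$. Hence the $j$th derivative of $s\mapsto H_{\theta[sb]}(y)$ is $(\sum_rb_r\partial^r)^jH_{\theta[sb]}(y)$.

Fix $z$ and let $\theta(t)=\theta[b]$ with $b_r=t^rv_r(z)$. Taylor's formula and the definition of the $v_r$ give, for each $y$,
\begin{align*}
H_{\theta(t)}&=\sum_{j=0}^m\frac1{j!}\Big(\sum_{r<m}t^rv_r(z)\partial^r\Big)^jH+O(|t|^{m+1})\\
&=H+\sum_{r=1}^mt^rz_rJ_r-t^mv_m(z)J_m+O(|t|^{m+1}).
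\end{align*}
Let $\tilde u_j(z)$ be the Taylor coefficients of $\theta(t)$. Suppose that $j\le m$ and $\tilde u_i=u_i$ for all $i<j$. By (\ref{eq-Q}), the coefficient of $t^j$ on the left is $\dot H\tilde u_j(z)+z_jJ_j-Q_j(z)$. For $j<m$ we conclude that $Q_j=\dot H\tilde u_j$. So $Q_j$ takes values in $T$ and $u_j=\tilde u_j$, and the induction continues. For $j=m$ we obtain
$$
Q_m(z)=v_m(z)J_m+\dot H\tilde u_m(z).
$$
Since $v_m\ne0$ and $J_m\notin T$, the contact rank is $m$.\finish

\subsection{Proof of Corollary \ref{cor-tests}}

We have $H_{\hat\theta_n}\to H$ in total variation, in probability, and $b_n^{-1}\|H_n-H_{\hat\theta_n}\|_\infty=O_P(1)$. So replacing $dH_{\hat\theta_n}$ by $dH$ changes the second statistic by $o_P(1)$. Both statements now follow by continuous mapping.\finish

\subsection{Details for the examples}\label{sec-examples}

{\it Examples \ref{ex-location} and \ref{ex-scale}.} By (A), $\lfloor\gamma\rfloor\ge q+3$. Then (\ref{eq-smooth}) and the Cauchy--Schwarz inequality give $\int(1+|x|)^{q+2}|f^{(r)}|<\infty$ for all $r$. The derivatives of $\sigma^{-1}f((y-\mu)/\sigma)$ of order at most two in $(\mu,\sigma)$ are combinations of $x^if^{(r)}(x)$ with $i\le r\le2$. Affine substitutions act continuously on $L^1(w\,dy)$. Hence both families are twice continuously differentiable in $\calM$, and the normal family is $C^\infty$. The identifiability in (B) follows from the convergence of types theorem.

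The space $T_\theta$ is spanned by $f(x)$ for the location family, and by $f(x)$ and $xf(x)$ for the location-scale family. So $\kappa$ is constant. In the first case it equals $2$. In the second it exceeds $2$ exactly when $f'=(a+bx)f$ for some $a,b$, that is, when $f$ is normal. It then equals $3$, since $\kappa\le d+1$. Thus (B) holds, in its weaker form where necessary. The function $\Pi J_k$ is the unique element of $J_k+T$ which annihilates $\psi_{\theta_0}$. Integration by parts shows that the functions stated in the examples have this property.

It remains to check (C) for a location score of bounded variation. The bound on the supremum holds with $\alpha=1$, because $f$ is bounded and $\psi$ is a difference of bounded monotone functions. Since $\lambda_1\ne0$, the function $H(\psi_\theta)$ changes sign at $\mu$. For any small $s>0$, the ergodic theorem shows that $H_n(\psi_{\mu\pm s})$ converge to nonzero limits of opposite signs. The differences $Y_i-Y_j$, $i\ne j$, have densities. So almost surely, at every $\theta$, at most one summand of $H_n(\psi_\theta)$ is discontinuous. Hence $\inf_\theta|H_n(\psi_\theta)|\le2\sup|\psi|/n$ with probability tending to one. For monotone $\psi$, the same facts place the minimizer in $(\mu-s,\mu+s)$ with probability tending to one.

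\medskip
{\it Example \ref{ex-sharp}.} Let $\epsilon_1$ be the standardized version of a variable with density proportional to
$$
\Big(\frac{\sin x}x\Big)^6+\Big(\frac{\sin(x+1)}{x+1}\Big)^6 .
$$
Then $f_1(x)$ lies between two positive multiples of $(1+|x|)^{-6}$. It extends to an entire function bounded by $Ce^{C|{\rm Im}\,z|}(1+|z|)^{-6}$. Cauchy's estimate on a circle of radius $r$ gives $|f_1^{(r)}|\le R^rf_1$ for some $R$ and all $r\ge1$. In particular, (A) holds with $\gamma=4$ and $q=0$. By convolution, $|f^{(r)}|\le R^rf$. So for small $\theta$ both formulas define probability measures, analytic in $\theta$ as elements of $\calM$. In both cases $T$ is spanned by $J_1,\dots,J_d$. Identifiability on a small ball follows from (\ref{eq-strict}).

In the first family $\partial H_\theta/\partial\theta_r=\partial^rH_\theta$ for $r\le d$, so $\kappa\equiv d+1$. In the second, $u_1(z)=(z_1,0,\dots,0)$, and (\ref{eq-Q}) gives $Q_2(z)=z_2J_2+z_1^2J_{d+1}$. Here $J_2\in T$ and $J_{d+1}\notin T$.\finish

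\begin{thebibliography}{99}
\bibitem{BeranGhosh}
Beran, J. and Ghosh, S. (1991). Slowly decaying correlations, testing normality, nuisance parameters. {\it J. Amer. Statist. Assoc.} {\bf 86}, 785--791.
\bibitem{Billingsley}
Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley, New York.
\bibitem{BreuerMajor}
Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. {\it J. Multivariate Anal.} {\bf 13}, 425--441.
\bibitem{BCCR}
Burke, M. D., Cs\"org\H{o}, M., Cs\"org\H{o}, S. and R\'ev\'esz, P. (1979). Approximations of the empirical process when parameters are estimated. {\it Ann. Probab.} {\bf 7}, 790--810.
\bibitem{DehlingTaqqu}
Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. {\it Ann. Statist.} {\bf 17}, 1767--1783.
\bibitem{Durbin}
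Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. {\it Ann. Statist.} {\bf 1}, 279--290.
\bibitem{Freedman}
Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf 3}, 100--118.
\bibitem{Hannan}
Hannan, E. J. (1973). Central limit theorems for time series regression. {\it Z. Wahrsch. Verw. Gebiete} {\bf 26}, 157--170.
\bibitem{Ho}
Ho, H.-C. (2002). On functionals of linear processes with estimated parameters. {\it Statist. Sinica} {\bf 12}, 1171--1190.
\bibitem{HoHsing}
Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. {\it Ann. Statist.} {\bf 24}, 992--1024.
\bibitem{HoHsing97}
Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. {\it Ann. Probab.} {\bf 25}, 1636--1669.
\bibitem{Huber}
Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 221--233.
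\bibitem{KMS}
Koul, H. L., Mimoto, N. and Surgailis, D. (2013). Goodness-of-fit tests for long memory moving average marginal density. {\it Metrika} {\bf 76}, 205--224.
\bibitem{KS97}
Koul, H. L. and Surgailis, D. (1997). Asymptotic expansion of $M$-estimators with long-memory errors. {\it Ann. Statist.} {\bf 25}, 818--850.
\bibitem{KS10}
Koul, H. L. and Surgailis, D. (2010). Goodness-of-fit testing under long memory. {\it J. Statist. Plann. Inference} {\bf 140}, 3742--3753.
\bibitem{Kulik}
Kulik, R. (2009). Empirical process of long-range dependent sequences when parameters are estimated. {\it J. Statist. Plann. Inference} {\bf 139}, 287--294. Theorem numbers refer to arXiv:math/0702089.
\bibitem{LorekKulik}
Lorek, P. and Kulik, R. (2014). Empirical process of residuals for regression models with long memory errors. {\it Statist. Probab. Lett.} {\bf 86}, 7--16. arXiv:1102.4368.
\bibitem{NPR}
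Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. {\it Ann. Probab.} {\bf 38}, 1947--1985.
\bibitem{Surgailis}
Surgailis, D. (1982). Zones of attraction of self-similar multiple integrals. {\it Lithuanian Math. J.} {\bf 22}, 327--340.
\bibitem{vdVW}
van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer, New York.
\bibitem{Wu}
Wu, W. B. (2003). Empirical processes of long-memory sequences. {\it Bernoulli} {\bf 9}, 809--831.
\end{thebibliography}
\end{document}
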